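# How Orthogonal Must the Data Be? A Sharp Threshold for Feature Selection by Mini-batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Frei, Ha and Yu proved that constant step size SGD, run on a single-neuron autoencoder with $m$ orthonormal datapoints, selects one datapoint for every batch size $b<m$. We determine how far orthogonality can be relaxed when the activation is linear. Let $\varepsilon$ be the operator norm distance from the Gram matrix to the identity. If $b/m$ is below a critical fraction slightly under $1/2$, the threshold is $\varepsilon\asymp(\log m)^{-1/s}$, where $s\in(0,1)$ is an explicit function of the step size and $b/m$. Below the threshold, SGD is aligned with a datapoint nearly all of the time, on every dataset. Above it, there are datasets on which SGD is almost orthogonal to every datapoint nearly all of the time. Random unit vectors in $\mathbb R^n$ are such a dataset, so for them selection sets in at $n\asymp m(\log m)^{2/s}$. Above the critical batch fraction, the tolerance drops to $m^{-\Theta(1)}$.

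## 1 Introduction

There are few models in which one can prove that mini-batch sampling changes the features a network learns. One is due to Ghosh, Frei, Ha and Yu [1]. For a single-neuron autoencoder on orthonormal data, full-batch gradient descent converges to a dense mixture of the datapoints, while SGD with any smaller batch converges, up to sign, to a single datapoint.

Orthonormal data is a common stand-in for high-dimensional data, since the Gram matrix of $m$ random unit vectors in $\mathbb R^n$ approaches the identity as soon as $n/m\to\infty$. This leads to the following question.

<p align="center"><i>How close to orthonormal must the data be for SGD to keep selecting a single datapoint?</i></p>

Write $\varepsilon$ for the distance from the Gram matrix to the identity, $\eta$ for the step size, and $\theta=b/m$ for the batch fraction. We work with the linear activation and the whole range $0<\eta\le1/5$ of [1]. The answer depends on whether $\theta$ is below a critical value $\theta_*\in(\frac{1-\eta}2,\frac12)$. Our contributions are as follows.

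1. For $\theta<\theta_*$, selection persists on every dataset with $\varepsilon\ll(\log m)^{-1/s}$. For small steps, $s\approx\frac23(1-2\theta)\eta$.
2. This is optimal up to a constant factor. If $(\log m)^{-1/s}\ll\varepsilon\ll1$ and the correlations are evenly spread, the cosine similarity between the neuron and the dataset is $o(1)$ nearly all of the time.
3. Random data is a worst case, and $n/m\to\infty$ does not suffice. The threshold is $n\asymp m(\log m)^{2/s}$. For $b=1$ the exponent $2/s$ is about $3/\eta$.
4. For $\theta>\theta_*$, polynomially small $\varepsilon$ is both needed and sufficient. Batch sizes that have the same limiting behavior on orthonormal data thus differ greatly in robustness.

The threshold comes from comparing two durations. SGD stays near a datapoint for about $\varepsilon^{-s}$ epochs, during which the correlations leak weight onto the other datapoints. The leaked weight eventually takes over. If it is spread evenly, SGD then needs about $\log m$ epochs to concentrate it again. The main difficulty is that the dataset is fixed, so the same correlations act again and again and cannot be treated as fresh noise. We handle this by splitting the iterate into an explicit flat vector and a remainder, and controlling their ratio by an approximate supermartingale.

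Section 2 reviews related work and Section 3 gives the setting. Sections 4 and 5 state the results for small and large batches, with proof sketches. Section 6 concludes, and the appendices contain the full proofs.

## 2 Related Work

**Linear autoencoders and SGD.** Minimizers of the linear autoencoder loss are given by PCA [2]. The closest work to ours is [1], which treats $\varepsilon=0$. We adapt its recursion for the norm, and Appendix E.2 uses its $\ell_1$ ratio. Pashakhanloo and Zavatone-Veth [3] study a different effect of mini-batches, the drift in scale of untied weights. We know of no earlier threshold for datapoint selection on non-orthogonal data.

**Attraction by gradient noise.** Chen et al. [4] and Ziyin et al. [5] give local criteria for SGD to be attracted to an exactly invariant set or point. Here the datapoints are only approximately invariant, and the answer also depends on the dynamics far from them.

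**Intermittency and heavy tails.** Bursts away from a nearly invariant set are known as on-off intermittency [6] or bubbling, and scaling laws for the time between bursts are derived in [7]. The equation defining $s$ is of the type introduced by Kesten [8] and applied to SGD in [9]. Using powers of the distance as sub- and supermartingales is also classical [10]. These ideas underlie the time scale $\varepsilon^{-s}$.

**Condensation.** A sum of $m$ independent multiplicative processes becomes dominated by a few terms at times of order $\log m$ [11]. Competition between multiplicative noise and redistribution is the subject of the Bouchaud–Mézard model [12]. In our problem the redistribution has mixed signs and the multipliers depend on the state, and we do not use results from these works.

## 3 Setting

Let $a_1,\dots,a_m\in\mathbb R^n$ be unit vectors forming the columns of $A$, and let $E=A^\top A-I$. As in [1], the gradients in a batch are summed:
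$$w_{t+1}=w_t-\eta\sum_{i\in\mathcal B_t}\nabla_w\tfrac12\|a_i-w\langle w,a_i\rangle\|^2\Big|_{w=w_t}.\tag{1}$$
The $\mathcal B_t$ are independent uniform subsets of $[m]$ of size $b=\theta m\geq1$. Throughout, $0<\eta\le1/5$ is fixed, $\|w_0\|<1$ and $A^\top w_0\ne0$.

For $\varepsilon>0$, the dataset is **$\varepsilon$-orthogonal** if $\|E\|_{\rm op}\le\varepsilon$. It is **$\varepsilon$-spread** if in addition
$$\|Ee_i\|\ge\varepsilon/10\quad\text{and}\quad|E_{ij}|\le\varepsilon m^{-1/3}\qquad\text{for all }i,j.$$
An explicit example is the equiangular dataset in which $E$ is $\varepsilon/\sqrt{m-1}$ times a symmetric conference matrix.

Without orthogonality the pointwise gradients do not all vanish at a datapoint, so we measure time spent near the data rather than convergence. Define
$$\operatorname{cossim}(w)=\max_i\frac{|\langle w,a_i\rangle|}{\|w\|},\qquad \operatorname{freq}(\mathcal A)=\limsup_{T\to\infty}\frac{\#\{t<T:w_t\in\mathcal A\}}T.$$

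## 4 Theoretical Results for Small Batches

Define $\alpha,\beta>0$, $\Lambda$ and $\gamma$ by
$$\alpha^2=1-(1-\theta)(2\eta-\eta^2),\qquad\beta^2=1+\theta(2\eta+\eta^2),$$
$$\Lambda(q)=\frac{\theta\alpha^q+(1-\theta)\beta^q-1}{\theta},\qquad\gamma=\Lambda'(0).$$
At $\theta=0$ we use the limit $\Lambda(q)=(1-\eta)^q-1+q(\eta+\eta^2/2)$.

**Lemma 1 (Critical Fraction).** *There is $\theta_*\in(\frac{1-\eta}2,\frac12)$ such that $\gamma<0$ on $[0,\theta_*)$ and $\gamma>0$ on $(\theta_*,1)$. For $\theta\in[0,\theta_*)$, the function $\Lambda$ has a unique positive zero $s$. It lies in $(0,1)$ and is continuous in $\theta$.*

For the rest of this section, fix $\theta_1<\theta_*$ and $\rho\in(0,1)$, and let $b\le\theta_1m$. The constant $C$ depends only on $\eta,\theta_1,\rho$.

**Theorem 1 (Selection).** *If the dataset is $\varepsilon$-orthogonal with $1/m\le\varepsilon\le1/C$, then almost surely*
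$$\operatorname{freq}(\operatorname{cossim}\le1-\rho)\le C\varepsilon^s\log m.$$

Our main result shows that the condition $\varepsilon^s\log m\to0$ cannot be relaxed by any unbounded factor.

**Theorem 2 (No Selection).** *If the dataset is $\varepsilon$-spread with $\varepsilon\le1/C$, then almost surely*
$$\operatorname{freq}(\operatorname{cossim}\ge\rho)\le\frac{C}{\varepsilon^s\log m}+C\varepsilon^{1-s}.$$

Random data is $\varepsilon$-spread with $\varepsilon=5\sqrt{m/n}$, which gives the following.

**Corollary 1 (Random Data).** *Let the $a_i$ be independent and uniform on the sphere, with $m\to\infty$ and $n/m\to\infty$. The following limits hold in probability.*

1. *If $n\gg m(\log m)^{2/s}$, then $\operatorname{freq}(\operatorname{cossim}\le1-\rho)\to0$.*
2. *If $n\ll m(\log m)^{2/s}$, then $\operatorname{freq}(\operatorname{cossim}\ge\rho)\to0$.*

For $b=1$ and $\eta=1/5$, the exponent $2/s$ tends to approximately $15.7$.

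### 4.1 Proof Sketch

Suppose $w$ is close to $a_1$, and let $r$ be the size of its other correlations relative to $\langle w,a_1\rangle$. If these correlations are spread evenly, a step multiplies $r$ by about $\alpha$ when $1\in\mathcal B_t$ and by about $\beta$ otherwise. So $r^s$ is nearly a martingale. Since $E$ keeps $r$ from falling much below $\varepsilon$, reaching $r\asymp1$ takes about $\varepsilon^{-s}$ epochs. If the correlations are uneven, $r^s$ is still nearly a supermartingale, by Jensen's inequality.

For Theorem 1, we show that SGD returns to some datapoint within $O(\log m)$ epochs from any state. For Theorem 2, we first let $r$ fall to order $\varepsilon$. A few further samples of $a_1$ then replace the other correlations by a vector comparable entrywise to the first column of $E$. This vector stays flat for $c\log m$ epochs, which is long after it has overtaken the first coordinate.

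## 5 Theoretical Results for Large Batches

Now fix $\theta_*<\theta_1\le\theta_2<1$ and $\rho\in(0,1)$, and let $\theta\in[\theta_1,\theta_2]$.

**Theorem 3 (Large Batches).** *There are $c,C>0$, depending only on $\eta,\theta_1,\theta_2,\rho$, such that the following hold almost surely for $m\ge C$.*

1. *If the dataset is $\varepsilon$-spread with $m^{-c}\le\varepsilon\le c$, then $\operatorname{freq}(\operatorname{cossim}\ge1-c)\le1-c$.*
2. *If the dataset is $m^{-C}$-orthogonal, then $\operatorname{freq}(\operatorname{cossim}\le1-\rho)\le1/m$.*

For example, on random data with $n=m^{1+c}$, SGD with $b=1$ is aligned with a datapoint nearly all of the time, and SGD with $b=m/2$ is not.

### 5.1 Proof Sketch

Since $\gamma>0$, a flat perturbation now grows exponentially near a datapoint. Starting from size $\varepsilon$, it needs only $O(\log(1/\varepsilon))$ steps to take over, and it stays flat for $c\log m$ steps. This gives the first part. If $\varepsilon$ is a large negative power of $m$, the perturbation is small even in $\ell_1$, where the contraction found in [1] applies.

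## 6 Conclusion

For batch fractions below $\theta_*$, the selection phenomenon of [1] extends to Gram matrices within $o((\log m)^{-1/s})$ of the identity, and random data shows that this scale is optimal. For larger batches the tolerance is polynomially small.

The results are asymptotic, and we have not optimized the constants. We have not determined the exponent for large batches, or the behavior as $\theta\to\theta_*$ or $\theta\to1$. The ReLU activation also remains open: its reduction to the linear case in [1] requires that correlations keep their signs, which fails without orthogonality.

---

# Appendix

Appendices A and B collect estimates on the dynamics. Appendices C, D and E prove Theorems 1, 2 and 3.

Constants $c,C>0$ may depend on $\eta$, $\rho$, the range of $\theta$ and constants already chosen, but never on $m,n,b,\varepsilon$. We take $\varepsilon$ small after all constants are fixed. Except in Appendix E.2, we have $\varepsilon\ge1/m$, so $m$ is large.

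An *epoch* is $1/\theta$ steps; rounding durations affects only constants. A prime on a state variable denotes its value after one step. We write $\mathcal LF=\theta^{-1}\mathbb E(F'-F)$ for the conditional drift per epoch, and use optional stopping in two forms.

- **(S1)** If $F\ge0$ and $\mathcal LF\le a$ up to a stopping time, with $a\geq0$, the stopped process reaches a level $F_1$ within $T$ epochs with probability at most $(F_{\rm init}+aT)/F_1$.
- **(S2)** If $|F|\le C$ and $\mathcal LF\ge a>0$ up to a stopping time, that time has mean at most $2C/a$ epochs.

## A General Properties of Mini-batch SGD

Let $\chi_j=\mathbb 1(j\in\mathcal B)$ and $P=\operatorname{diag}(\chi_j)$. Put
$$x=A^\top w,\quad N=\|w\|^2=1+\nu,\quad u=\|Px\|^2,\quad h=\frac{\eta(2-N)}{1-\eta u},\quad k=(1+h)^2-1.$$
The update (1) reads
$$w'=(1-\eta u)(w+hAPx),\qquad x'=(1-\eta u)(x+hPx+hEPx).\tag2$$
Writing $\|APx\|^2=\kappa u$ with $|\kappa-1|\le\varepsilon$, we obtain
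$$\nu'=(1-4\eta u)\nu+\eta^2u\,[\kappa(1-\nu)^2-(1-3\nu)u].\tag3$$
Let $\Psi$ be the squared distance from $w$ to the span of the data, and let $\Phi=N-\Psi$.

**Lemma 2 (Absorbing Set).** *SGD almost surely enters $\mathcal W=\{|\nu|\le0.1,\ \Psi\le\varepsilon\}$ and never leaves it. On $\mathcal W$ we have $\|x\|^2=N+O(\varepsilon)$, $u\le1.2$ and $0.9\eta\le h\le0.3$.*

*Proof.* The last claims follow from $(1-\varepsilon)\Phi\le\|x\|^2\le(1+\varepsilon)\Phi$. If $|\nu|\le0.1$, then $4\eta u\le1$ and the bracket in (3) has modulus at most $2$, so $|\nu'|\le0.1$.

If $N<0.9$, the bracket is at least $4\nu^2-C\varepsilon\ge0$, so $N'\ge N+0.4\eta u$. In this case also $\nu'\le\eta^2(1+\varepsilon)^2N(2-N)^2\le0.1$.

By (2), $\Psi'=(1-\eta u)^2\Psi$ and $\Phi'\ge(1-\eta u)^2(\Phi+2hu)$. Almost surely the batch contains the largest coordinate of $x$ infinitely often, and at those steps $u\ge\Phi/(2m)$. Hence $\Psi/\Phi\to0$. While $N<0.9$ we have $\Phi\ge\Phi_0>0$, so $N$ eventually reaches $0.9$. ∎

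From now on all states lie in $\mathcal W$. For $y\ne0$ let $U_y=\|Py\|^2/\|y\|^2$. The variance formula for sampling without replacement gives
$$\operatorname{Var}\Big(\sum_j\chi_jv_j\Big)\le\theta\sum_jv_j^2.\tag4$$

### A.1 Technical Lemmas

Say that a random vector $\xi$ *has size $a$* if
$$\|\xi\|\le Ca,\qquad\mathbb E\|\xi\|^2\le C\theta a^2,\qquad\mathbb E|\langle\xi,v\rangle|\le C\theta a\quad\text{for every fixed unit vector }v.$$
For fixed $H$ and $y$, the vector $HPy$ has size $\|H\|_{\rm op}\|y\|$, and $\chi_jy$ has size $\|y\|$. The property is preserved by sums and by multiplication with bounded random scalars.

**Lemma 3 (Perturbation).** *Let $\Delta$ have size $1$ and $\xi$ have size $a\le1$. If the gradient and Hessian of $F$ are bounded by a constant on $v+[0,1]\Delta+[0,1]\xi$, then $|\mathbb EF(v+\Delta+\xi)-\mathbb EF(v+\Delta)|\le C\theta a$.*

*Proof.* The difference is $\langle\nabla F(v),\xi\rangle+O(\|\xi\|\|\Delta\|+\|\xi\|^2)$. Take expectations and use Cauchy–Schwarz. ∎

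**Lemma 4 (Cycles).** *Suppose that from each state in $\mathcal W$ there is a stopping time $\tau\geq1$, bounded uniformly in the state, with $\mathbb E\#\{t<\tau:w_t\in\mathcal A\}\le\pi\,\mathbb E\tau$. Then $\operatorname{freq}(\mathcal A)\le\pi$ almost surely.*

*Proof.* Concatenate such cycles. The number of visits in a cycle, minus $\pi$ times its length, is bounded and has nonpositive conditional mean. Apply the strong law for bounded martingale differences. ∎

*Proof of Lemma 1.* Let $\alpha_t,\beta_t$ denote $\alpha,\beta$ at step size $t$. Differentiating $\gamma=\log\alpha+\frac{1-\theta}\theta\log\beta$ in $\eta$ gives
$$\frac\gamma{1-\theta}=\int_0^\eta\frac{t^2(2\theta-1+t)}{\alpha_t^2\beta_t^2}\,dt.$$
This is negative for $\theta\le\frac{1-\eta}2$ and positive for $\theta\ge\frac12$. In between, $|2\theta-1+t|\le\frac15$ and $0\le\partial_\theta\log(\alpha_t^2\beta_t^2)\le2$, so the integrand increases strictly in $\theta$. This gives $\theta_*$.

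For $0<\theta<1$, Jensen's inequality gives $\alpha>1-(1-\theta)\eta$ and $\beta>1+\theta\eta$, so $\Lambda(1)>0$. At $\theta=0$ we have $\Lambda(1)=\eta^2/2$. The claims about $s$ follow because $\Lambda$ is strictly convex and $\Lambda(0)=0$. ∎

We will also use $\Lambda(2)=2(1-\theta)\eta^2\ge c$. For small batches, compactness gives $c\le s\le1-c$, $\gamma\le-c$ and $\Lambda(s/2)\le-c$.

## B Dynamics Near a Datapoint

Fix an index, relabelled as $1$, with $x_1\neq0$. Put
$$\chi=\chi_1,\quad z=\frac x{x_1}-e_1,\quad r=\|z\|,\quad\omega=|\nu|+r^2+\varepsilon,\quad f=Ee_1,\quad D=\frac{I+hP}{1+h\chi}.$$
The cosine similarity with $a_1$ is $(1+O(\varepsilon))/\sqrt{1+r^2}$. Let $E_\circ$ be $E$ with its first row and column set to zero. For $\varepsilon r\le1$, (2) gives
$$z'=z^\circ+\xi,\qquad z^\circ=Dz+\frac{h\chi}{1+h\chi}f,\qquad\xi=\frac{h(E_\circ Pz-\langle f,Pz\rangle z^\circ)}{1+h\chi+h\langle f,Pz\rangle}.\tag5$$
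When $r$ is bounded by a constant, $\xi$ has size $\varepsilon r$. Call $y$ *flat* if $\|y\|_\infty^2\le\varepsilon\|y\|^2$.

**Lemma 5 (One Step).** *Let $y\ne0$ have $y_1=0$, and let $Q=\|Dy\|/\|y\|$.*

*(a) For $0<q\le2$,*
$$\theta^{-1}\mathbb E(Q^q-1)\le\Lambda(q)+C\omega,\qquad\theta^{-1}\mathbb E\log Q\le\gamma+C\omega.$$
*If $q=2$ or $y$ is flat, then also $\theta^{-1}\mathbb E(Q^q-1)\ge\Lambda(q)-C\omega$.*

*(b) Given $\chi=1$, we have $Q\le1-c$ with probability at least $c$.*

*(c) Always $|\nu'-\nu|\le Cu$. If $\chi=1$, then $|\nu'|\le(1-3\eta)|\nu|+C(r^2+\varepsilon)$. Moreover,*
$$\mathcal L|\nu|\le-3\eta|\nu|+C(\min(r^2,1)+\varepsilon).$$

*Proof.* We have $u=\chi(1+\nu)+O(r^2+\varepsilon)$, and so
$$h=\frac\eta{1-\eta\chi}+O(\omega).\tag6$$

(a) Here $Q^2=(1+kU_y)/(1+h\chi)^2$. Since $|\partial_hQ|\le C(\chi+U_y)$, dropping the error in (6) changes the expectations by $O(\theta\omega)$. After this, $Q^2$ is affine in $U_y$ given $\chi$. At $U_y=\theta$ it equals $\alpha^2$ if $\chi=1$ and $\beta^2$ if $\chi=0$.

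Now $\mathbb E[U_y\mid\chi]=\theta+\frac{\theta-\chi}{m-1}$, and the last term has mean modulus $O(\theta\varepsilon)$. Conditional Jensen gives the upper bounds, and is an equality for $q=2$. For flat $y$, (4) gives $\operatorname{Var}U_y\le\theta\varepsilon$, which bounds the Jensen gap by $C\theta\varepsilon$.

(b) If $\chi=1$, then $Q^2\le1-c(1-U_y)$, and $\mathbb E[1-U_y\mid\chi=1]\ge1-\theta$.

(c) The first claim follows from (3). If $\chi=1$, then (3) gives
$$\nu'=\nu[1-4\eta(1+\nu)(1-\eta\nu)]+O(r^2+\varepsilon),$$
and the bracket lies in $[0,1-3\eta]$. If $\chi=0$, then $u\le C\|Pz\|^2$, which has mean at most $C\theta r^2$. This proves the drift bound for $r\le1$. For $r>1$, use the first claim. ∎

**Lemma 6 (Drift of the Distance).** *Let $R=\sqrt{r^2+\varepsilon^2}$. For $r\le1$ and $0<q\le2$,*
$$\mathcal LR^q\le R^q(\Lambda(q)+C\omega+C\varepsilon/R),\qquad\mathcal LR^2\ge R^2(\Lambda(2)-C\omega-C\varepsilon/R).$$

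*Proof.* Apply Lemma 3 to $F(v)=(\|v\|^2+\varepsilon^2/R^2)^{q/2}$ at $z/R$. Take $\Delta=(Dz-z)/R$ and the perturbation $(z'-Dz)/R$, which has size $\varepsilon/R$. On the relevant set $R\|v\|\ge r/2-C\varepsilon$, so $\|v\|^2+\varepsilon^2/R^2\ge c$ and the derivatives are bounded.

Let $Q$ be as in Lemma 5 for $y=z$, or for any admissible $y$ if $z=0$. Then $F(Dz/R)=Q^q+O(|Q-1|\varepsilon^2/R^2)$ and $\mathbb E|Q-1|\le C\theta$. Now use Lemma 5(a). ∎

**Lemma 7 (Resetting).** *Fix constants $r_1,\delta>0$, and start from a state with $r=r_{\rm init}\le r_1$. With probability at least $c$, SGD reaches within $C$ epochs a state with $|\nu|\le\delta$ and*
$$z=y+d,\qquad y_j=\lambda_jf_j,\quad\eta/2\le\lambda_j\le C,\qquad\|d\|\le\delta(r_{\rm init}+\varepsilon).$$
*In particular, $R$ and $|\nu|$ can be brought below any given constant in this way.*

*Proof.* Start with $y=0$ and $d=z$, and run $K$ rounds. A round consists of waiting steps with $\chi=0$, followed by one step with $\chi=1$. Fix small $\delta',\tau>0$.

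With probability at least $1-e^{-\tau}$ there are at most $\tau/\theta$ waiting steps. Condition on their number. In each of them, $z'-z$ has size $r$ and $\mathbb E|\nu'-\nu|\le C\theta$. Let $\bar z$ be the value of $z$ at the start of the round. Stopping when $\|z-\bar z\|>\delta'\|\bar z\|$, we get $\mathbb E\|z-\bar z\|^2\le C\tau\|\bar z\|^2$. So if $\tau$ is small in terms of $\delta'$, then with conditional probability at least $1/2$ the wait changes $z$ by at most $\delta'\|\bar z\|$ and $\nu$ by at most $\delta'$. Add the change in $z$ to $d$.

In the last step of the round, set $y'=Dy+\frac h{1+h}f$ and $d'=Dd+\xi$, and require $\|Dd\|\le(1-c)\|d\|$. By Lemma 5(b), the whole round succeeds with probability bounded below. After any successful round, $\eta/2\le\lambda_j\le K$.

A successful round replaces $\|d\|$ by at most $(1-c)\|d\|+C(\delta'+\varepsilon)(\|d\|+K\varepsilon)$. If $\delta'$ and $\varepsilon$ are small in terms of $K$ and $\delta$, then after $i$ rounds
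$$\|d\|\le(1-c/2)^ir_{\rm init}+\delta\varepsilon.$$
By Lemma 5(c), round $i$ replaces $|\nu|$ by at most $(1-3\eta)|\nu|+C((1-c/2)^{2i}+\delta'+\varepsilon)$. The constants in these recursions do not depend on $K$, since $r\le r_1+1$ throughout. Choose $K$ large, then $\delta'$, then $\tau$. ∎

## C Selection on Nearly Orthogonal Data

**Proposition 1 (Search Time).** *There is a constant $\rho_0>0$ such that, if $\varepsilon\log m\le c$, the mean time to reach $\operatorname{cossim}\ge\rho_0$ from any state is at most $C\log m$ epochs.*

*Proof.* Let $p_i=x_i^2/\|x\|^2$ and $Z_q=\sum_ip_i^{1+q}$ for $0<q\le1$. We claim that, when $\max_ip_i\le1/2$,
$$\mathcal LZ_q\ge\sum_ip_i^{1+q}\big(cq-C(p_i+Z_1)\big)-C\varepsilon.\tag7$$

As a function of $x$, $Z_q$ has gradient and Hessian bounded uniformly in $m$ and $q$ on $1/2\le\|x\|\le2$. By Lemma 3 we may drop $hEPx$ from (2) at a cost of $C\varepsilon$. Then $p_i'=p_i(1+\Delta_i)$, where
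$$\Delta_i=\psi\cdot(\chi_i-U),\qquad U=U_x,\qquad\psi=\frac k{1+kU}.$$
Here $\psi\ge c$ is a Lipschitz function of $U$. Since $|\Delta_i|<1$,
$$(1+\Delta_i)^{1+q}\ge1+(1+q)\Delta_i+q\Delta_i^2/4.$$
For the quadratic term, $\mathbb E[1-U\mid\chi_i=1]\ge(1-p_i)(1-\theta)$ gives $\mathbb E\Delta_i^2\ge c\theta$. For the linear term,
$$\mathbb E\Delta_i=\operatorname{Cov}(\chi_i,\psi)-\operatorname{Cov}(U,\psi).$$
By (4), the second covariance is $O(\theta Z_1)$. For the first, couple a batch avoiding $i$ with one containing $i$ by replacing a uniformly chosen member with $i$. This changes $U$ by at most $p_i+\frac1{m-1}\le p_i+2Z_1$ in mean modulus. Hence $|\mathbb E\Delta_i|\le C\theta(p_i+Z_1)$, which proves (7).

For $q=1/\log m$ we have $e^{-1}\le Z_q\le1$, so
$$\mathcal LZ_q\ge c/\log m-CZ_1-C\varepsilon.$$
If $\max_ip_i$ is below a small constant, (7) also gives $\mathcal LZ_1\ge cZ_1-C\varepsilon$. For a large constant $K$, the bounded function $Z_q+KZ_1$ then has drift at least $c/\log m$. Apply (S2). ∎

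**Proposition 2 (Holding Time).** *Let $\theta\le\theta_1<\theta_*$. For every sufficiently small constant $r_0$ there is $\delta>0$ such that, starting from $R,|\nu|\le\delta$, with probability at least $1/2$ we have $r\le r_0$ for $c\varepsilon^{-s}$ epochs.*

*Proof.* Since $\Lambda(s)=0$ and $\varepsilon R^{s-1}\le\varepsilon^s$, Lemma 6 gives
$$\mathcal LR^s\le C(|\nu|+R^2+\varepsilon^s),\qquad\mathcal LR^2\ge cR^2-CR^2(|\nu|+R^2)-C\varepsilon.$$
Let $F=R^s+K_1|\nu|-K_2R^2$. Choose $K_1$ large, then $K_2$ large, then $r_0$ small. With Lemma 5(c), this gives $\mathcal LF\le C\varepsilon^s$ while $r\le r_0$. It also gives $F\ge R^s/2$ up to and including the first step with $r>r_0$. Apply (S1) with $F_1=r_0^s/2$. ∎

### C.1 Proof of Theorem 1

If $\varepsilon\log m>c$, the bound is trivial. Otherwise form a cycle from three phases, ending it as soon as one fails.

1. Wait at most $C\log m$ epochs for $\operatorname{cossim}\ge\rho_0$.
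2. Apply Lemma 7 at the best aligned index to reach $R,|\nu|\le\delta$.
3. Run until $r>r_0$ or $c\varepsilon^{-s}$ epochs have passed.

By Propositions 1 and 2, the mean length of the cycle is at least $c\varepsilon^{-s}$ epochs. For small $r_0$, states with $\operatorname{cossim}\le1-\rho$ occur only in the first two phases, which last at most $C\log m$ epochs. Lemma 4 completes the proof. ∎

## D Failure of Selection on Spread Data

We track a flat vector $y$ and a remainder $d$, in one of two ways.

- **(I)** $z=y+d$, with $y_1=d_1=0$, $y_jf_j\ge0$ for all $j$, and $r$ bounded by a constant. The update is $y'=Dy+\frac{h\chi}{1+h\chi}f$ and $d'=Dd+\xi$.
- **(II)** $x=y+d$. The update is $y'=(1-\eta u)(I+hP)y$ and $d'=x'-y'$.

Let $Y=\|d\|^2/\|y\|^2$. The remainder can reinforce itself through the dependence of $h$ on the batch. The next lemma shows that its own fluctuations compensate for this.

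**Lemma 8 (Small Remainder).** *There are constants $K_0\geq1$ and $Y_0=1/(4K_0)$, independent of the bound on $r$, with the following property. Let $\varphi(Y)=Y-K_0Y^2$. In both cases, if $y$ is flat and $Y\le Y_0$, then $Y'\le2Y_0$ and $\mathcal L\varphi(Y)\le C\varepsilon$.*

On $[0,2Y_0]$ the function $\varphi$ is increasing and satisfies $Y/2\le\varphi(Y)\le Y$.

*Proof.* In case (I), the sign condition means that adding a positive multiple of $f$ cannot decrease $\|Dy\|$. So in both cases
$$Y'\le\frac{\|(I+hP)d+\tilde\xi\|^2}{\|(I+hP)y\|^2}\le(1.3\sqrt{Y_0}+C\varepsilon)^2\le2Y_0,$$
where $\tilde\xi$ has size $\varepsilon\|y\|$. Rescale $y$ and $d$ so that $\|y\|=1$. By Lemma 3, applied to the pair $(y,d)$, we may drop $\tilde\xi$ at a cost of $C\varepsilon$ in the drift. The quotient then equals $Y+\psi J$, where
$$\psi=\frac k{1+kU_y}\ge c,\qquad J=\sum_j\chi_j(d_j^2-Yy_j^2).$$
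The factor $\psi$ is a Lipschitz function of $(u,U_y)$, and
$$u=u_1\chi+u_2\big[(1+Y)U_y+2\langle Py,d\rangle+J\big].$$
Here $u_1,u_2\in[0,5]$ do not depend on the batch, and $u_1=0$ in case (II).

Let $\psi_0$ be $\psi$ with $U_y$, $\langle Py,d\rangle$ and $J$ replaced by their means. The coefficients of $J$ sum to zero, so $\mathbb EJ=0$. In case (I) we even have $\mathbb E[J\mid\chi]=0$, by exchangeability of the other indices. Thus $\mathbb E\psi_0J=0$ in both cases.

By flatness and (4), $U_y$ and $\langle Py,d\rangle$ have variance at most $\theta\varepsilon$. Therefore
$$|\mathbb E\psi J|=|\mathbb E(\psi-\psi_0)J|\le C\,\mathbb EJ^2+C\theta\varepsilon,$$
with $C$ independent of $K_0$ and of the bound on $r$. Finally,
$$\varphi(Y+\psi J)-\varphi(Y)=(1-2K_0Y)\psi J-K_0\psi^2J^2.$$
For large $K_0$, the last term absorbs $C\,\mathbb EJ^2$. ∎

### D.1 Proof of Theorem 2

Let $Y_1=\min(Y_0,\rho^2/100)$ and $L=4/\sqrt{Y_1}$. Let $T=c_0\min(\log m,1/\varepsilon)$, where $c_0$ is a small constant. A large constant $C_0$, independent of $c_0$, is chosen below. We may assume $C_0\varepsilon^{-s}\le T$, since otherwise the theorem is trivial. In particular $m\ge\varepsilon^{-2}$.

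We construct cycles for Lemma 4. If $\operatorname{cossim}<\rho$, take $\tau=1$. Otherwise relabel the best aligned index as $1$, so that $r\le2/\rho$. Run the following three stages, ending the cycle at any failure.

**Stage 1: creating a flat vector.** Let $F=R^{s/2}+|\nu|$. Since $\Lambda(s/2)\le-c$, Lemmas 5(c) and 6 give constants $F_1$ and $K$ such that
$$\mathcal LF\le-cR^{s/2}\le-c\varepsilon^{s/2}\qquad\text{when }F\le F_1\text{ and }R>K\varepsilon.$$
Use Lemma 7 to reach $F\le F_1/4$. By (S1), and (S2) applied to $-F$, we then reach $R\le K\varepsilon$ within $C\varepsilon^{-s/2}$ epochs with probability at least $1/2$.

Apply Lemma 7 again. It gives $z=y+d$ with $\|d\|\le\delta(K+1)\varepsilon$. Since the data is spread, $\|y\|\ge\eta\varepsilon/20$. Choose $\delta$ so that $Y\le L^{-2}/40$. The whole stage succeeds with probability at least $c$.

**Flatness in the remaining stages.** Stages 2 and 3 use updates (I) and (II), and together last at most $2T$ epochs. Up to a common sign, $y_j=\lambda_jf_j$ with $\lambda_j>0$ throughout. Under either update, $\lambda_j/\min_i\lambda_i$ grows by a factor of at most $1+h\chi_j$ per step.

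Let $n_j$ be the number of times $j$ is sampled in these $2T$ epochs. For small $c_0$,
$$\mathbb Ee^{8n_j}\le\exp(3e^8T)\le m^{1/2}.$$
So, except with probability $m^{-1/2}$, all $n_j$ are at most $\frac14\log m$. On this event, at all times in both stages,
$$\frac{\|y\|_\infty}{\|y\|}\le C\cdot1.3^{(\log m)/4}\,m^{-1/3}\le m^{-1/4}\le\sqrt\varepsilon.$$

**Stage 2: the flat vector takes over.** Use update (I) until $\ell=\|y\|$ reaches $L$. Declare failure if $y$ ceases to be flat, if $Y>L^{-2}$, or if $C_0\varepsilon^{-s}$ epochs pass. By Lemma 8 and (S1), the second failure has probability at most $1/20+C\varepsilon^{1-s}\le1/10$.

We now bound the duration. Since $\lambda_j'\ge(\lambda_j+h\chi)/(1+h\chi)$, the bound $\lambda_j\ge\eta/2$ persists. Hence $\ell\ge2\ell_0$, where $\ell_0=\eta\varepsilon/40$, and $\ell'\ge Q\ell\ge\ell_0$. The function
$$g(\ell)=\ell^s-s\ell_0^s\log\ell$$
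is increasing on $[\ell_0,\infty)$. Using flatness, $\Lambda(s)=0$ and $\gamma\le-c$, Lemma 5(a) gives
$$\mathcal Lg(\ell)\ge c\varepsilon^s-C\omega,\qquad\mathcal L\ell^2\ge\ell^2(c-C\omega).$$
Here $\omega\le|\nu|+4\ell^2+\varepsilon$, since $r\le2\ell$.

For $M\geq2$, we have $Q^M-1\ge MkU_y/2$ when $\chi=0$, and $Q^M-1\ge-1$ when $\chi=1$. So $\mathcal L\ell^M\ge(cM-1)\ell^M\ge\ell^M$ for a large constant $M$. Put
$$G=g(\ell)-K_1|\nu|+K_2\ell^2+K_3\ell^M.$$
Choosing $K_1$ and then $K_2$ large, and using Lemma 5(c), we get
$$\mathcal LG\ge c\varepsilon^s-C\varepsilon+(1-C\ell^2)(|\nu|+\ell^2)+K_3\ell^M.$$
The third term is negative only when $\ell$ exceeds a positive constant, and there a large $K_3$ absorbs it. Thus $\mathcal LG\ge c\varepsilon^s$. Also $|G|\le C$, because $\ell_0\le\ell\le2L$.

By (S2) and Markov's inequality, the time limit is reached with probability at most $1/10$ if $C_0$ is large. So Stage 2 succeeds with probability at least $1/2$.

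**Stage 3: the dense period.** Now $x=x_1(e_1+y+d)$. Replace $y$ by $x_1y$ and $d$ by $x_1(e_1+d)$, so that $x=y+d$ and $Y\le2L^{-2}=Y_1/8$.

Use update (II) for $T$ epochs, stopping if $y$ ceases to be flat or $Y>Y_1$. By Lemma 8 and (S1), the latter has probability at most $1/4+Cc_0\le1/2$. Before stopping,
$$\operatorname{cossim}\le(1+C\varepsilon)\frac{\sqrt\varepsilon+\sqrt{Y_1}}{1-\sqrt{Y_1}}<\rho.$$

All three stages succeed with probability at least $c$, so the cycle has mean length at least $cT$ epochs. States with $\operatorname{cossim}\ge\rho$ occur only in Stages 1 and 2, which last at most $C\varepsilon^{-s}$ epochs. Lemma 4 gives $\operatorname{freq}(\operatorname{cossim}\ge\rho)\le C\varepsilon^{-s}/T$, as required. ∎

### D.2 Proof of Corollary 1

Write $a_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. By [13, Theorem II.13], the singular values of $(g_1,\dots,g_m)$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt m/2$. With probability tending to one, also $\|g_i\|=\sqrt n+O(\sqrt{\log m})$ for all $i$. Hence $\|E\|_{\rm op}\le5\sqrt{m/n}$.

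Given $a_i$, the variables $\langle a_i,g_j\rangle$ for $j\ne i$ are independent standard Gaussians. By union bounds, with probability tending to one,
$$|E_{ij}|\le C\sqrt{(\log m)/n},\qquad\|Ee_i\|=(1+o(1))\sqrt{m/n}\qquad\text{for all }i,j.$$
So the data is $\varepsilon$-spread with $\varepsilon=5\sqrt{m/n}$. Apply Theorem 2 with $\varepsilon$, and Theorem 1 with $\max(\varepsilon,1/m)$. ∎

## E Large Batches

In this appendix $\theta\ge0.4$, so steps and epochs are comparable, and $\gamma\ge c$.

### E.1 Proof of Theorem 3, Part 1

We measure the flat part of $x$ with the standard interpolation norm
$$\|v\|_{[\zeta]}=\max\{\langle v,y\rangle:\|y\|\le1,\ \|y\|_\infty\le\zeta\}.$$
It is at most $\|v\|$, is monotone in $\zeta$ and in each $|v_j|$, and satisfies $\|v\|_{[2\zeta]}\le2\|v\|_{[\zeta]}$. Start from any state, and for $t\le T=\lfloor\frac1{20}\log m\rfloor$ let
$$\zeta_t=10\cdot2^tm^{-1/3},\qquad\sigma_t=\|A^\top w_t\|_{[\zeta_t]}\big/\|A^\top w_t\|.$$
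We may assume $\varepsilon\ge m^{-1/8}$, so that $\zeta_t\le\varepsilon^2$. Since the data is spread, $\|f\|_{[\zeta_t]}=\|f\|\ge\varepsilon/10$.

**One step.** Rescale $x$ to a unit vector, leaving $h$ unchanged, and let $x^+=(I+hP)x+hEPx$. Since $\|x^+\|\le2$, we always have
$$\sigma'\ge(\sigma-\varepsilon)/2.\tag8$$
Now suppose that $\omega$ is small at index $1$. Then $\|x^+\|=(1+h\chi)(1+O(\omega))$ and $\|EPx-\chi x_1f\|\le\varepsilon r$. Let $c_1=\eta/200$.

If $\sigma<c_1\varepsilon$ and $\chi=1$, the triangle inequality gives
$$\sigma'\ge\tfrac12\big(h|x_1|\varepsilon/10-4\sigma-\varepsilon r\big)\ge c_1\varepsilon.\tag9$$

If $\sigma\ge c_1\varepsilon$, take a maximizer $y$ for $\|x\|_{[\zeta]}$ with $x_jy_j\ge0$ for all $j$. Since $\zeta\sqrt m\ge1$, we may take $\|y\|=1$. Testing $x^+$ against the normalization of $(I+hP)y$ gives
$$\sigma'\ge V\sigma-C\varepsilon(\chi+r),\qquad V=\frac{1+k\langle Px,y\rangle/\sigma}{\|x^+\|\sqrt{1+kU_y}}\in[c,C].\tag{10}$$
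Both $\langle Px,y\rangle/\sigma$ and $U_y$ have mean $\theta$ and, by (4), variance $O(\varepsilon^2)$. With (6), this shows
$$\mathbb E|V-\alpha^\chi\beta^{1-\chi}|\le C\omega.\tag{11}$$

**Several steps.** Let $S=\log\max(\sigma,K\varepsilon)$ for a large constant $K\geq2$. By (8), $S$ never falls by more than $\log4$ in a step. When $\omega$ is small, (10) and (11) give $\mathbb E(S'-S)\ge\theta\gamma/2$ if $\sigma\ge K\varepsilon$. If $\sigma<K\varepsilon$, then $S$ is at its minimum and cannot fall.

Choose a constant integer $j$ with $c_1(\frac{1+\beta}2)^{j-1}\ge2K$. By (5) and Lemma 5(c), a small $\omega$ grows by at most a constant factor per step. So if $\omega_t$ is below a small constant, it remains as small as we need for $j$ steps.

In that case, we claim $\sigma_{t+j}\ge2K\varepsilon$ with probability at least $c$. If $\sigma_t<c_1\varepsilon$, first take one step with $\chi=1$ and use (9). In all other steps require $\chi=0$ and $\sigma'\ge\frac{1+\beta}2\sigma$. Each of these has probability at least $c$, by (10) and (11).

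Thus $\mathbb E(S_{t+j}-S_t)\ge c$ whenever $\omega_t$ is small, whether or not $\sigma_t\ge K\varepsilon$. From now on compute $\omega_t$ and $r_t$ at the best aligned index. Together with the bound on falls of $S$, we obtain in all cases
$$\mathbb E(S_{t+j}-S_t)\ge c-C\,\mathbb E\min(\omega_t,1).$$

**Summation.** Sum over $0\le t\le T-j$. Since $\log\varepsilon\le S\le0$, the left side is at most $j\log(1/\varepsilon)$. If $\varepsilon\ge m^{-c}$ with a sufficiently small exponent, it follows that
$$\sum_{t<T}\mathbb E\min(\omega_t,1)\ge cT.$$
Summing Lemma 5(c) gives
$$\sum_{t<T}\mathbb E|\nu_t|\le C+C\varepsilon T+C\sum_{t<T}\mathbb E\min(r_t^2,1).$$
Hence $\sum_{t<T}\mathbb E\min(r_t^2,1)\ge cT$. In expectation, a constant fraction of these times therefore have $r_t^2\ge c$, and so have cosine similarity bounded away from $1$. Apply Lemma 4 with $\tau=T$. ∎

### E.2 Proof of Theorem 3, Part 2

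Let $\varepsilon=m^{-C_1}$ with $C_1$ large. Equations (5) and (6), and parts (b) and (c) of Lemma 5, did not use $\varepsilon\ge1/m$.

At the best aligned index, $r\le\sqrt m$. While $r\le2\sqrt m$, (5) gives $\|z'-Dz\|\le Cm\varepsilon$. Let $F=\|z\|_1^{1/2}+|\nu|$, and let $F_1$ be a small constant. By Lemma 5(b), with probability at least $m^{-C_2}$ the next $C\log m$ steps all have $\chi=1$ and $\|Dz\|\le(1-c)\|z\|$. Here $C_2$ does not depend on $C_1$. By Lemma 5(c), these steps bring $F$ below $F_1/4$.

While $F\le F_1$, consider the ratio $\|Dz\|_1/\|z\|_1$. Up to $O(\omega+1/m)$, its conditional mean is $1-(1-\theta)\eta$ given $\chi=1$ and $1+\theta\eta$ given $\chi=0$. These two values differ by $\eta$ and average to $1$. By strict concavity, the square root of the ratio has mean at most $1-c$. Therefore
$$\mathbb EF'\le F-c\|z\|_1^{1/2}+Cr^2+C\sqrt{m\varepsilon}\le F+C\sqrt{m\varepsilon}.$$
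By (S1), with probability at least $1/2$ we have $F\le F_1$, and hence $\operatorname{cossim}>1-\rho$, for the next $c(m\varepsilon)^{-1/2}$ steps. End the cycle then, or at any earlier failure. Lemma 4 gives
$$\operatorname{freq}(\operatorname{cossim}\le1-\rho)\le Cm^{C_2}\sqrt{m\varepsilon}\,\log m,$$
which is at most $1/m$ for large $C_1$. ∎
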